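# A Short Convergence Proof for Stochastic Approximation and Q-Learning with Max-Norm Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of two convergence results of Kunnumkal and Topaloglu. The first concerns a stochastic approximation method that keeps its iterates monotone through max-norm projections, and the second concerns the corresponding variant of the Q-learning algorithm. The proof rests on the observation that whenever the projection raises a component, that component ends up tied with its left neighbor. This yields a scalar recursion showing that the asymptotic error of the method is at most the asymptotic bias of its samples. Both results follow directly from this bound, under their original assumptions. The only outside result that we use is the convergence theorem for square integrable martingales.

---

Stochastic approximation methods estimate an unknown vector by repeatedly blending the current estimate with a noisy sample. If the unknown vector is known to have increasing components, then it is natural to restore this order after each update. Doing so complicates the analysis, because the components no longer evolve separately and an error in one of them can be passed on to the others.

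In this paper, we revisit the two algorithms of Kunnumkal and Topaloglu [2010], which restore the order by a projection with respect to the max norm. One estimates a monotone expectation, and the other is a variant of the Q-learning algorithm of Watkins and Dayan [1992]. Their almost sure convergence is established in Propositions 2 and 6 of that paper. We derive both propositions from a single bound, which says that the limit superior of the error is no larger than that of the absolute bias in the samples. In the estimation problem there is no bias. In Q-learning, the bias is at most the discount factor times the error. In either case, the error must vanish.

Two papers are especially close to ours. The first is Kunnumkal and Topaloglu [2010] itself, which contains the only earlier proof of these results that we know of. That proof has two layers. The first layer couples the method with an unprojected one, takes the convergence of the latter from Bertsekas and Tsitsiklis [1996], and controls the gap between the two through a case analysis (their Lemmas 3, 4 and 8). The second layer shows that the projection preserves order (their Lemma 7) and, following Tsitsiklis [1994], traps the Q-factor approximations in shrinking boxes, with two new bounding processes for each box. We keep their idea of an induction over the components. We need no coupling, order preserving property, shrinking boxes or bounding processes, and we invoke no theorem on stochastic approximation.

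The second paper is Jiang and Powell [2015], which builds on Nascimento and Powell [2009] and treats finite horizon problems with a different monotonicity restoring operator. The authors use the fact that an increase caused by their operator can be traced to a lower neighboring state. Our Lemma 2 is the counterpart of this fact for the max-norm projection. Their proof still proceeds through a sequence of bounding boxes, whereas we apply the fact directly to the error.

Our remaining devices also have precedents. Recursions involving a maximum appear in Dvoretzky [1956] and are analyzed path by path in Derman and Sacks [1959]. Adding the tail of the noise series to the iterate is the perturbed state technique described in Kushner and Yin [2003], and Belomestny et al. [2026] use martingale tails for Q-learning without projections. Measuring the noise at the optimal Q-factors follows Szepesvári and Littman [1999] and Wainwright [2019].

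The paper contributes the following. 1) We combine these devices into a direct bound on the error of the projected method under biased samples. 2) We deduce both convergence results from this bound in a few lines each. 3) We show that the same proof covers Euclidean projections and partially ordered states.

Section 1 treats the estimation problem and Section 2 treats Q-learning. These two sections contain the entire proof. Section 3 gives the extension.

## 1 The Projected Stochastic Approximation Method

We follow the notation of Kunnumkal and Topaloglu [2010]. For finite scalars $L \le U$, let
$$\mathcal V(L,U)=\{v\in\Re^n : L\le v(1)\le\dots\le v(n)\le U\}.$$
Let $\|v\|=\max_{1\le j\le n}|v(j)|$ and $x^+=\max\{x,0\}$. The indicator function is $\mathbf 1(\cdot)$, and w.p.1 abbreviates with probability 1. Elements of $\mathcal V(L,U)$, and vectors about to be projected onto it, are given a $0$th component equal to $L$ and an $(n+1)$st component equal to $U$.

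Suppose that $z$ agrees with an element of $\mathcal V(L,U)$ except possibly in component $J\in\{1,\dots,n\}$. Since $z(J-1)\le z(J+1)$, exactly one of the cases in (1) holds, and we define
$$
M=\begin{cases}
z(J) & \text{if } z\in\mathcal V(L,U)\\
\min\{[z(J)+z(J+1)]/2,\;U\} & \text{if } z(J)>z(J+1)\\
\max\{[z(J-1)+z(J)]/2,\;L\} & \text{if } z(J-1)>z(J),
\end{cases}\tag{1}
$$
$$
\Pi_z^{L,U}(j)=\begin{cases}
\min\{z(j),M\} & \text{if } j<J\\
M & \text{if } j=J\\
\max\{z(j),M\} & \text{if } j>J.
\end{cases}\tag{2}
$$
This is the projection for which Kunnumkal and Topaloglu [2010] state their results. It is a closest point of $\mathcal V(L,U)$ to $z$ in the max norm. We never use this fact, but we verify it in the appendix for completeness. The method for estimating the expectation of a random vector $\eta$ is as follows.

**Algorithm 1** Start from a deterministic $v_1\in\mathcal V(L,U)$. For $k=1,2,\dots$, carry out two steps.

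(1) Given a random index $J_k\in\{1,\dots,n\}$, a random vector $\eta_k\in\Re^n$ and a step size $\alpha_k\ge0$, compute for every $j$
$$z_k(j)=v_k(j)+\alpha_k\,\mathbf 1(j=J_k)\,[\eta_k(j)-v_k(j)].\tag{3}$$

(2) Let $v_{k+1}=\Pi_{z_k}^{L,U}$, computed with $J=J_k$.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\{\eta_t,J_t : t<k\}$. The original assumptions are the following, for all $j\in\{1,\dots,n\}$ and $k\ge1$.

**(A1)** The vector $\bar\eta=\mathbb E\{\eta\}$ lies in $\mathcal V(L,U)$. W.p.1, $\mathbb E\{\eta_k(J_k)\mid\mathcal F_k,J_k\}=\bar\eta(J_k)$ and $\mathbb E\{\eta_k(j)^2\mid\mathcal F_k,J_k\}\le A$, where $A$ is a finite constant.

**(A2)** The step size $\alpha_k$ is positive and $\mathcal F_k$-measurable.

**(A3)** We have $\sum_k \mathbf 1(j=J_k)\,\alpha_k=\infty$ w.p.1 and $\sum_k\mathbb E\{\mathbf 1(j=J_k)\,\alpha_k^2\}<\infty$.

The next result is Proposition 2 of Kunnumkal and Topaloglu [2010]. Section 1.1 isolates what we need from the projection, and Section 1.2 completes the proof.

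**Proposition 1** *Under (A1)-(A3), the iterates of Algorithm 1 satisfy $\lim_{k\to\infty}v_k=\mathbb E\{\eta\}$ w.p.1.*

### 1.1 Neighbor Property

The projection never raises a component above its new left neighbor, and never lowers one below its new right neighbor.

**Lemma 2** *The vector $p=\Pi_z^{L,U}$ lies in $\mathcal V(L,U)$ and satisfies, for all $j\in\{1,\dots,n\}$,*
$$\min\{z(j),\,p(j+1)\}\;\le\;p(j)\;\le\;\max\{z(j),\,p(j-1)\}.\tag{4}$$

**Proof** With $z(J)$ left out, the components of $z$ increase from $L$ to $U$. Hence the three cases of (1) respectively give
$$M=z(J),\qquad z(J+1)\le M\le\min\{z(J),U\},\qquad \max\{z(J),L\}\le M\le z(J-1).$$
In each case $L\le M\le U$. Thus (2) is also valid for $j=0$ and $j=n+1$, and it shows that $p\in\mathcal V(L,U)$.

If $p(j)>z(j)$, then (2) gives $j\ge J$ and $p(j)=M$. For $j>J$, we have $p(j-1)\ge M$. For $j=J$, we must be in the third case, so $p(J-1)=\min\{z(J-1),M\}=M$. This proves the upper bound.

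If $p(j)<z(j)$, then $j\le J$ and $p(j)=M$. For $j<J$, we have $p(j+1)\le M$. For $j=J$, we must be in the second case, so $p(J+1)=\max\{z(J+1),M\}=M$. This proves the lower bound. $\square$

### 1.2 Convergence Proof for Algorithm 1

We use the martingale convergence theorem in the following form; see Section 12.1 in Williams [1991]. If $\{\mathcal H_k\}$ is a filtration, $\xi_k$ is $\mathcal H_{k+1}$-measurable, $\mathbb E\{\xi_k\mid\mathcal H_k\}=0$ and $\sum_k\mathbb E\{\xi_k^2\}<\infty$, then $\sum_k\xi_k$ converges w.p.1.

The next lemma allows the samples to carry an arbitrary bias $\delta_k$ and allows step sizes equal to zero.

**Lemma 3** *Let $\{v_k\}$ be generated by Algorithm 1, let $\bar\eta\in\mathcal V(L,U)$ and assume (A3). Suppose that*
$$\eta_k(J_k)=\bar\eta(J_k)+\delta_k+\omega_k.$$
*Suppose also that, for some filtration $\{\mathcal H_k\}$ and finite constant $\sigma^2$, the variables $J_k$ and $\alpha_k$ are $\mathcal H_k$-measurable, $\omega_k$ is $\mathcal H_{k+1}$-measurable, $\mathbb E\{\omega_k\mid\mathcal H_k\}=0$ and $\mathbb E\{\omega_k^2\mid\mathcal H_k\}\le\sigma^2$. Then, w.p.1,*
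$$\limsup_{k\to\infty}\|v_k-\bar\eta\|\;\le\;\limsup_{k\to\infty}|\delta_k|.$$

**Proof** For a given $j\in\{1,\dots,n\}$, write $\gamma_k=\alpha_k\mathbf 1(j=J_k)$. By (A3), $\sum_k\mathbb E\{\gamma_k^2\}<\infty$. Hence $\sum_k\gamma_k^2<\infty$ w.p.1, and the martingale convergence theorem applies to $\xi_k=\gamma_k\omega_k$. Therefore, w.p.1,
$$\gamma_k\to0,\qquad \sum_k\gamma_k=\infty,\qquad r_k:=\sum_{t\ge k}\gamma_t\,\omega_t\to0.\tag{5}$$
Fix a sample path on which (5) holds for every $j$. Let $B=\limsup_k|\delta_k|$, which we may assume is finite, and let $e_k=v_k-\bar\eta$.

We show that $\limsup_k e_k(j)\le B$ by induction on $j$. This holds for $j=0$, since $e_k(0)=0$. Assume that it holds for $j-1$. Subtracting $\bar\eta(j)$ from the upper bound in (4), and using (3) and $\bar\eta(j-1)\le\bar\eta(j)$, we obtain
$$e_{k+1}(j)\le\max\big\{(1-\gamma_k)\,e_k(j)+\gamma_k(\delta_k+\omega_k),\;\;e_{k+1}(j-1)\big\}.\tag{6}$$
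Take any $\beta>B$ and let $y_k=e_k(j)+r_k-\beta$. Since $\gamma_k\omega_k+r_{k+1}=r_k$, adding $r_{k+1}-\beta$ to both sides of (6) gives
$$y_{k+1}\le\max\big\{(1-\gamma_k)\,y_k+\gamma_k\,[\delta_k+r_k-\beta],\;\;[e_{k+1}(j-1)+r_{k+1}-\beta]\big\}.$$
By (5), the choice of $\beta$ and the induction hypothesis, both terms in square brackets are negative and $\gamma_k\le1$ for all large $k$. For such $k$,
$$y_{k+1}^+\le(1-\gamma_k)\,y_k^+\le\exp(-\gamma_k)\,y_k^+.$$
Since $\sum_k\gamma_k=\infty$, we get $y_k^+\to0$, and so $\limsup_k e_k(j)\le\beta$. Letting $\beta$ decrease to $B$ completes the induction.

By the lower bound in (4) and $\bar\eta(j)\le\bar\eta(j+1)$, inequality (6) also holds with $(e,\delta,\omega,j-1)$ replaced by $(-e,-\delta,-\omega,j+1)$. The same induction, run downward from $e_k(n+1)=0$, gives $\limsup_k[-e_k(j)]\le B$ for all $j$. $\square$

**Proof of Proposition 1** Let $\mathcal H_k$ be generated by $\mathcal F_k$ and $J_k$, and take $\delta_k=0$ and $\omega_k=\eta_k(J_k)-\bar\eta(J_k)$. By (A1), $\omega_k$ has conditional mean zero and conditional variance at most $A$. With (A2) and (A3), Lemma 3 applies and gives $\|v_k-\bar\eta\|\to0$ w.p.1. $\square$

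## 2 Application to the Q-Learning Algorithm

Consider a Markov decision problem with states $\{1,\dots,n\}$, a finite action set $\mathcal A$, transition probabilities $p_{js}(a)$, finite costs $g(j,a,s)$ and discount factor $\lambda\in[0,1)$. Its Q-factors $\tilde Q$ solve
$$\tilde Q^a(j)=\sum_{s=1}^n p_{js}(a)\Big\{g(j,a,s)+\lambda\min_{b\in\mathcal A}\tilde Q^b(s)\Big\}.\tag{7}$$
For $Q\in\Re^{n\times|\mathcal A|}$, we write $Q^a\in\Re^n$ for the column of action $a$ and set $\|Q\|=\max_a\|Q^a\|$.

### 2.1 Projected Variant of the Q-Learning Algorithm

The following is Algorithm 3 of Kunnumkal and Topaloglu [2010], in which $C$ is a finite constant.

**Algorithm 2** Start from deterministic $Q_1^a\in\mathcal V(-C,C)$, $a\in\mathcal A$. For $k=1,2,\dots$, carry out two steps.

(1) Given a state-action pair $(J_k,A_k)$, a next state $S_k$ and a step size $\alpha_k\ge0$, compute for every $j$ and $a$
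$$R_k^a(j)=Q_k^a(j)+\alpha_k\,\mathbf 1(j=J_k,a=A_k)\Big[g(j,a,S_k)+\lambda\min_{b\in\mathcal A}Q_k^b(S_k)-Q_k^a(j)\Big].\tag{8}$$

(2) Let $Q_{k+1}^a=\Pi_{R_k^a}^{-C,C}$ for every $a$, computed with $J=J_k$.

Let $\mathcal G_k$ be the $\sigma$-algebra generated by $\{J_t,A_t,S_t : t<k\}$. The original assumptions are the following, for all $j$, $s$, $a$ and $k$.

**(B1)** W.p.1, $\mathbb P\{S_k=s\mid\mathcal G_k,J_k,A_k\}=p_{J_ks}(A_k)$.

**(B2)** The vector $\tilde Q^a$ lies in $\mathcal V(-C,C)$.

**(B3)** The step size $\alpha_k$ is positive and $\mathcal G_k$-measurable.

**(B4)** We have $\sum_k\mathbf 1(j=J_k,a=A_k)\,\alpha_k=\infty$ w.p.1 and $\sum_k\mathbb E\{\mathbf 1(j=J_k,a=A_k)\,\alpha_k^2\}<\infty$.

The next result is Proposition 6 of Kunnumkal and Topaloglu [2010].

**Proposition 4** *Under (B1)-(B4), the iterates of Algorithm 2 satisfy $\lim_{k\to\infty}Q_k^a(j)=\tilde Q^a(j)$ w.p.1 for every state $j$ and action $a$.*

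### 2.2 Convergence Proof for Algorithm 2

Let $\mathcal H_k$ be generated by $\mathcal G_k$, $J_k$ and $A_k$, and define
$$
\begin{aligned}
\omega_k&=g(J_k,A_k,S_k)+\lambda\min_{b}\tilde Q^b(S_k)-\tilde Q^{A_k}(J_k),\\
\delta_k&=\lambda\Big[\min_b Q_k^b(S_k)-\min_b\tilde Q^b(S_k)\Big].
\end{aligned}
$$
The noise $\omega_k$ is a fixed function of $(J_k,A_k,S_k)$, so it is $\mathcal H_{k+1}$-measurable and bounded by a constant. By (B1) and (7), $\mathbb E\{\omega_k\mid\mathcal H_k\}=0$. The bias satisfies $|\delta_k|\le\lambda\|Q_k-\tilde Q\|$.

Fix $a$. Whenever the indicator in (8) is nonzero, the bracket in (8) equals $\tilde Q^a(j)+\delta_k+\omega_k-Q_k^a(j)$. Hence $\{Q_k^a\}$ is a run of Algorithm 1 on $\mathcal V(-C,C)$, with samples $\eta_k(j)=\tilde Q^a(j)+\delta_k+\omega_k$ and step sizes $\alpha_k\mathbf 1(a=A_k)$. By (B2)-(B4), Lemma 3 applies with $\bar\eta=\tilde Q^a$. Taking the maximum over the finitely many actions, we obtain, w.p.1,
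$$D:=\limsup_{k\to\infty}\|Q_k-\tilde Q\|\;\le\;\limsup_{k\to\infty}|\delta_k|\;\le\;\lambda D.$$
All columns of $Q_k$ and $\tilde Q$ lie in $\mathcal V(-C,C)$, so $D\le2C$. Since $\lambda<1$, it follows that $D=0$, which proves Proposition 4. $\square$

## 3 Extension to Other Projections

In the two product example of Kunnumkal and Topaloglu [2010], the Q-factors are monotone in two directions, but their algorithms can impose only one. The proof above also covers projections that impose both.

Let $\prec$ be a strict partial order on $\{1,\dots,n\}$, with the states labeled so that $i\prec j$ implies $i<j$, and set $0\prec j\prec n+1$ for every state $j$. Define
$$\mathcal V_\prec(L,U)=\{v\in[L,U]^n : v(i)\le v(j)\text{ whenever } i\prec j\}.$$
We consider two ways to project $z$ onto this set. The first is the Euclidean projection. The second selects, from the nonempty compact convex set $\operatorname{argmin}_{w\in\mathcal V_\prec(L,U)}\|z-w\|$ of max-norm projections, the point closest to $z$ in the Euclidean norm. For a total order, the first choice gives the variant of Q-learning studied by Kunnumkal and Topaloglu [2008].

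**Proposition 5** *Propositions 1 and 4 remain true when $\mathcal V$ is replaced by $\mathcal V_\prec$ throughout and $\Pi$ is replaced by either of these projections.*

**Proof** Let $p$ be the projection of $z$. Suppose that $p(j)$ exceeds both $z(j)$ and $\max_{i\prec j}p(i)$. Lowering $p(j)$ slightly keeps $p$ in $\mathcal V_\prec(L,U)$, does not increase its max-norm distance to $z$, and strictly decreases its Euclidean distance to $z$. This contradicts either definition of $p$. Together with the symmetric argument, this gives
$$\min\Big\{z(j),\,\min_{i\succ j}p(i)\Big\}\le p(j)\le\max\Big\{z(j),\,\max_{i\prec j}p(i)\Big\}.$$
Thus (6) holds with $\max_{i\prec j}e_{k+1}(i)$ in place of $e_{k+1}(j-1)$. If the induction hypothesis is taken for all $i<j$, then this term again has limit superior at most $B$, and the rest of the induction is unchanged. The downward induction is adapted in the same way. Hence Lemma 3 holds, and Propositions 1 and 4 follow from it as before. $\square$

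## 4 Conclusions

We proved both convergence results of Kunnumkal and Topaloglu [2010] from one bound on the asymptotic error. The projection enters only through feasibility and the neighbor property (4), and probability enters only through (5). This is why the proof carries over to other projections and to partial orders.

The argument is asymptotic, so it does not explain the gains that projections show in early iterations. Replacing the limit $r_k\to0$ by a quantitative bound is a possible first step toward a finite time analysis.

## A Appendix: Proof That (2) Is a Max-Norm Projection

This is Proposition 1 of Kunnumkal and Topaloglu [2010], and the verification below condenses theirs. By Lemma 2, $p=\Pi_z^{L,U}$ lies in $\mathcal V(L,U)$. If $z\in\mathcal V(L,U)$, then $p=z$.

Suppose that $z(J)>z(J+1)$, and let
$$d=z(J)-M=\max\{[z(J)-z(J+1)]/2,\;z(J)-U\}.$$
Every $w\in\mathcal V(L,U)$ satisfies $w(J)\le w(J+1)$ and $w(J)\le U$. Hence $z(J)-z(J+1)\le2\|z-w\|$ and $z(J)-U\le\|z-w\|$, so that $\|z-w\|\ge d$.

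Since $M\ge z(J+1)$, formula (2) leaves the components before $J$ unchanged, moves component $J$ by $d$, and moves each later component by at most $M-z(J+1)\le[z(J)-z(J+1)]/2\le d$. Thus $\|z-p\|=d$, and $p$ is a closest point. The case $z(J-1)>z(J)$ is symmetric. $\square$
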